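\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theo}{Theorem}[section]
\newtheorem{sat}[theo]{Proposition}
\newtheorem{lem}[theo]{Lemma}
\newtheorem{korr}[theo]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theo]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}[1]{\mathbf{E}\{#1\}}
\newcommand{\pk}[1]{\mathbf{P}\{#1\}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\X}{\boldsymbol{X}}
\newcommand{\U}{\boldsymbol{U}}
\newcommand{\todis}{\stackrel{d}{\to}}
\newcommand{\topr}{\stackrel{p}{\to}}
\newcommand{\eqd}{\stackrel{d}{=}}
\newcommand{\ve}{\varepsilon}
\newcommand{\QED}{\hfill $\Box$\medskip}
\newcommand{\pf}[2]{\noindent\textsc{Proof of #1} \ref{#2}.}

\begin{document}

\centerline{\Large Beta-Product Convolutions as Limit Laws of Elliptical Minima}
\vskip 0.6cm
\centerline{Claude. Autonomous unpublished manuscript}
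\vskip 0.6cm

\noindent{\bf Abstract:} Let $M_1\le M_2\le\cdots$ be the ordered absolute values of the components of a centred elliptical random vector with identical margins and growing dimension. Suppose that $M_1$ is negligible compared with a single component and has, after norming, a limit law on $(0,\infty)$. We show that, whatever the correlation matrices, this law is that of a product $\Theta B_{1,1}$ of independent factors, where $B_{\alpha,\beta}$ denotes a beta random variable. If the correlations between the components that attain $M_1,\ldots,M_K$ tend to zero in probability, then these $K$ values converge to randomly scaled uniform order statistics, so that $M_j$ has the limit $\Theta B_{j,K+1-j}$. Conversely, for every $K$ each such limit is attained by Gaussian vectors. The proof of the converse rests on a construction of Nikodym type. If the correlations between the smallest components, of all fixed ranks, are merely bounded in modulus by one constant $\rho<1$ with probability tending to one, then the limit is a mixed Poisson process. The applications concern Archimedean copulas and, under a pairwise separation condition, a necessary and sufficient condition for an exponential limit.

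\medskip
\noindent{\it AMS subject classification:} Primary 60F05; Secondary 60G70, 60G15, 60G55.

\medskip
\noindent{\it Key words and phrases:} Beta-product convolution; elliptical distribution; minima of absolute values; $K$-monotone density; Williamson transform; mixed Poisson process; Nikodym set.

\section{Introduction}
Let $\U$ be uniformly distributed on the unit sphere of $\R^k$, $k\ge2$, let $R>0$ be independent of $\U$, and let $v_1,\ldots,v_d\in\R^k$ be unit vectors. The random vector $\X$ with components
\begin{equation}\label{model}
X_i=R\ip{\U}{v_i},\qquad 1\le i\le d,
\end{equation}
is elliptical with correlation matrix $(r_{il})$, $r_{il}=\ip{v_i}{v_l}$. Write $M_1\le\cdots\le M_d$ for the ordered values of $|X_1|,\ldots,|X_d|$. We ask which limit laws the smallest of them can have when $d\to\infty$ and the correlation matrix is arbitrary.

If the $v_i$ are portfolios of $k$ risk factors, then $M_1$ is the aggregated position closest to zero. In statistical physics the $X_i$ are the energy levels of a disordered system, and the $M_j$ describe its spectrum near a given energy. Geometrically, they describe a random projection of a point cloud at its finest scale.

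Hashorva (2010) studies beta-product convolutions, that is, the laws of products $\Theta B_{\alpha,\beta}$ with independent factors. He uses their lower tails to treat the minima of absolute values in independent samples of elliptical vectors. Kabluchko (2011) and Hashorva (2013) treat such minima for triangular arrays of independent copies. For a single vector of growing dimension, the results known to us give sufficient conditions for a Poisson limit or analyse particular models. The closest is the theorem of Benjamini et al.\ (2011), who obtain a Poisson limit for constant $R$ when most pairs of the $v_i$ are far apart in a quantitative sense. Bauke and Mertens (2004) conjectured two properties of disordered systems: neighbouring energy levels form a Poisson process, and they belong to uncorrelated configurations. Bovier and Kurkova (2006) proved both under counting conditions on tuples of configurations.

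The main purpose of this paper is to determine all possible limits. The answer is given by beta-product convolutions, which now appear as the limit laws themselves. Assume that $M_1/|X_1|\to0$ in probability and that $M_1$, suitably normed, has a limit law on $(0,\infty)$. We prove the following.
\begin{itemize}
\item[(i)] With no condition on the correlations, the possible limits of $M_1$ are exactly the laws of $\Theta B_{1,1}$, that is, the laws with a non-increasing density.
\item[(ii)] If the $K$ smallest components are asymptotically uncorrelated, the possible limits of $M_1$ are exactly the laws of $\Theta B_{1,K}$, that is, the laws with a $K$-monotone density. The joint limit of $M_1,\ldots,M_K$ is then $\Theta$ times the order statistics of $K$ uniform random variables.
\item[(iii)] If the correlations between the smallest components, of all fixed ranks, are asymptotically bounded in modulus by one constant $\rho<1$, the possible limits of $(M_j)_{j\ge1}$ are exactly the mixed Poisson processes with positive finite intensity.
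\end{itemize}
In each case every possible limit is already attained by Gaussian vectors. The conditions in (ii) and (iii) concern only the components that actually turn out to be smallest. Nothing is assumed about the number of strongly correlated pairs or about moments of the number of small components.

The restrictions on the limit come from an inequality that holds for every Gaussian vector with unit variances. The converse is of a different nature. Already for $K=1$ it asks for Gaussian vectors whose small values form an arithmetic progression with a prescribed, possibly deterministic, step. We build them by a version of the Venetian blind construction behind the theorems of Davies (1952) and Falconer (1986). The additional requirement here is that most points be covered exactly once.

The paper is organised as follows. Section 2 fixes the notation. Section 3 contains the results for a fixed Gaussian vector, and Section 4 the limit theorems. Two applications are given in Section 5, and the proofs are collected in Section 6.

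\section{Preliminaries}
Throughout, $B_{\alpha,\beta}$ has the beta distribution with parameters $\alpha,\beta$. We write $V_{1:K}<\cdots<V_{K:K}$ for the order statistics of $K$ independent uniform random variables on $(0,1)$, so that $V_{j:K}\eqd B_{j,K+1-j}$. The points of a unit Poisson process on $(0,\infty)$ are $\Gamma_1<\Gamma_2<\cdots$. The letter $\Theta$ denotes a random variable with values in $(0,\infty)$, independent of all of these. We have
\begin{equation}\label{will}
\pk{\Theta B_{1,K}>x}=\E{(1-x/\Theta)_+^K},\qquad x\ge0.
\end{equation}
By Williamson (1956), the laws of $\Theta B_{1,K}$ are precisely those with a $K$-monotone density. The characteristic functions of $\log B_{1,K}$ and $\log\Gamma_1$ have no zeros. Hence the law of $\Theta$ is determined by that of $\Theta B_{1,K}$, and also by that of $\Theta\Gamma_1$.

In the model \eqref{model}, let $i_1,i_2,\ldots$ be the indices in increasing order of $|X_i|$, with ties broken by the index. Put $M_0=0$ and
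\begin{equation}\label{defs}
M_j=|X_{i_j}|,\qquad u_j=\operatorname{sign}(X_{i_j})\,v_{i_j},\qquad \hat r_{jl}=\ip{u_j}{u_l}.
\end{equation}
Thus $|\hat r_{jl}|=|r_{i_ji_l}|$ is an entry of the correlation matrix, in modulus, taken at a random position.

We denote by $g$ a standard Gaussian vector in $\R^k$, independent of $R$, and we take $\U=g/|g|$. A \emph{Gaussian vector} always has unit variances and, unless means are mentioned, zero means. The standard normal density is $\varphi$.

In the limit theorems, $\X=\X_n$ and $d,k,R,v_i$ depend on $n$, which we mostly suppress. The standing assumption is that, for some constants $a_n>0$,
\begin{equation}\label{A}
a_nM_1\todis W\ \text{ with }\ \pk{0<W<\infty}=1,\qquad M_1/|X_1|\topr0 .
\end{equation}
The second part forces $d\to\infty$. For Gaussian vectors satisfying the first part, it says that $a_n\to\infty$. We say that \emph{condition $D_K$} holds if
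\[
\hat r_{jl}\topr0,\qquad 1\le j<l\le K.
\]
Condition $D_1$ is void.

A sequence of positive random variables is called \emph{log-tight} if their logarithms are tight. We shall use the standard fact that if $Y_n,Z_n$ are independent and $Y_nZ_n$ is log-tight, then $b_nY_n$ and $Z_n/b_n$ are log-tight for suitable constants $b_n>0$.

\section{Distributional Properties of Gaussian Minima}
In this section $X_i=m_i+\ip{g}{v_i}$, $1\le i\le d$, with arbitrary constants $m_i$, and the quantities in \eqref{defs} are regarded as functions of $g$. Each $M_j$ is Lipschitz, and $\nabla M_j=u_j$ almost everywhere. The vector field $u_j$ is discontinuous, so Gaussian integration by parts along it produces boundary terms. These terms have a definite sign.

\begin{sat}\label{key}
Let $1\le j\le d$, and let $\Phi:\R^k\to[0,\infty)$ be a Lipschitz function that vanishes on $\{M_j=M_{j-1}\}$. Then
\begin{equation}\label{ibp}
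\E{\ip{\nabla\Phi(g)}{u_j}}\ \ge\ \E{\ip{g}{u_j}\Phi(g)}.
\end{equation}
Equality holds if $j<d$ and $\Phi$ also vanishes on $\{M_j=M_{j+1}\}$.
\end{sat}

The next corollary is a non-asymptotic counterpart of our limit theorem for $K=1$ and $K=2$.

\begin{korr}\label{finite}
Let $\X$ be a centred Gaussian vector with any correlation matrix. Then $M_1$ has a density of the form $h\varphi$ with $h$ non-increasing on $(0,\infty)$. If $d\ge2$, then
\[
\sup_{0<t<1}\bigl|\pk{M_1\le tM_2}-t\bigr|\le \E{|\hat r_{12}|}+\tfrac14\E{M_1M_2}.
\]
\end{korr}

\noindent{\bf Example 1.} Let $k=2$, $d=n$ and $v_i=(\cos(\pi i/n),\sin(\pi i/n))$. The lines orthogonal to the $v_i$ are equally spaced, so for centred Gaussian $\X$
\[
n(M_1,M_2)\todis \frac{\pi}{2}\,|g|\,(B_{1,1},\,2-B_{1,1}),
\]
with $B_{1,1}$ independent of $g$. Here $\hat r_{12}\to-1$, and $M_1/M_2$ is not asymptotically uniform. The small values form an arithmetic progression whose step is proportional to the random radius $|g|$.

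\section{Limit Laws of the Smallest Components}
Our main result consists of the following two theorems.

\begin{theo}\label{nec}
Let $K\ge1$, and let $\X_n$ be elliptical vectors of the form \eqref{model} that satisfy \eqref{A} and $D_K$. Then there is a $\Theta$, unique in law, such that
\begin{equation}\label{limK}
a_n(M_1,\ldots,M_K)\todis\Theta\,(V_{1:K},\ldots,V_{K:K}).
\end{equation}
In particular, $a_nM_j\todis\Theta B_{j,K+1-j}$ for $j\le K$, and $W$ has a $K$-monotone density.
\end{theo}

\begin{theo}\label{suf}
For every $K\ge1$ and every $\Theta$ there are Gaussian vectors $\X_n$ and constants $a_n\to\infty$ for which $D_K$ and \eqref{limK} hold.
\end{theo}

\noindent{\bf Example 2.} Take $\Theta=1$. There are Gaussian vectors whose $K$ smallest components are asymptotically uncorrelated and for which
\[
\pk{a_nM_1>x}\to(1-x)_+^K,\qquad x\ge0.
\]
The limit density is not $(K+1)$-monotone. So each condition $D_{K+1}$ is strictly stronger than $D_K$, and no single one of them forces a mixture of exponential laws.

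\medskip
The construction for $K=1$ is not confined to arithmetic progressions.

\begin{sat}\label{stat}
Let $\xi$ be a stationary point process on $\R$ that is almost surely non-empty. There are Gaussian vectors and constants $a_n\to\infty$ such that $(a_nM_j)_{j\ge1}$ converges in distribution to the ordered distances of the points of $\xi$ from the origin.
\end{sat}

Here and below, convergence of sequences is in the sense of finite-dimensional distributions. For example, $\xi$ may be the sine process of random matrix theory. When all ranks are controlled, the correlations need not tend to zero in order to rule out such limits.

\begin{theo}\label{cox}
a) Let $\X_n$ be elliptical vectors of the form \eqref{model} that satisfy \eqref{A}. Suppose that there is $\rho<1$ such that
\begin{equation}\label{sep}
\pk{|\hat r_{jl}|>\rho}\to0\qquad\text{for all fixed } j<l.
\end{equation}
Then $(a_nM_j)_{j\ge1}\todis(\Theta\Gamma_j)_{j\ge1}$ for some $\Theta$, unique in law.

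b) Every $\Theta$ arises in this way from Gaussian vectors that satisfy $D_K$ for all $K$.
\end{theo}

\begin{remark}\label{rem}
1) Theorem \ref{nec} also holds for Gaussian vectors with means $m_i$, if the second part of \eqref{A} is replaced by $(1+\max_i|m_i|)/a_n\to0$. We verify this in its proof. Under this form of \eqref{A}, the conditions $D_K$, $K\ge1$, give a mixed Poisson limit by Lemma \ref{order}. In this sense the second property conjectured by Bauke and Mertens (2004) implies the first one up to a random scale, for any Gaussian Hamiltonian with constant variance.

2) The $M_j$ are the distances from $R\U$ to the hyperplanes orthogonal to the $v_i$. Davidson conjectured that a stationary second-order line process in the plane without parallel lines is a Cox process, and Kallenberg (1977) disproved this. Theorem \ref{cox} is a positive statement of a similar kind in growing dimension. Note that \eqref{sep} forces $k\to\infty$.
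\end{remark}

\section{Applications}
We first describe the dependence between the spacings. We then give a criterion for an exponential limit that is stated in terms of the radius and the correlation matrix alone.

\subsection{Spacings and Archimedean Copulas}
By McNeil and Ne\v{s}lehov\'a (2009), a function $\psi$ generates an Archimedean copula in dimension $K+1$ if and only if it has the form \eqref{will}. The first $K$ spacings of $V_{1:K},\ldots,V_{K:K}$ have the joint survival function $(1-x_1-\cdots-x_K)_+^K$. Theorems \ref{nec} and \ref{suf} therefore give the following.

\begin{korr}
Under the assumptions of Theorem \ref{nec}, with $\psi(x)=\pk{W>x}$,
\[
\pk{a_n(M_j-M_{j-1})>x_j,\ 1\le j\le K}\to\psi(x_1+\cdots+x_K),\qquad x_1,\ldots,x_K\ge0 .
\]
The functions $\psi$ that occur are exactly the generators of $(K+1)$-dimensional Archimedean copulas, and all of them occur for Gaussian vectors.
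\end{korr}

\subsection{A Criterion for the Exponential Limit}
Let $d=n$, and suppose that for some $\rho\in(0,1)$
\begin{equation}\label{C}
\frac1{n^2}\sum_{i\ne l:\ |r_{il}|>\rho}(1-r_{il}^2)^{-1/2}\to0 .
\end{equation}
This holds in particular if $|r_{il}|\le\rho$ for all $i\ne l$.

\begin{sat}\label{expo}
Let $\X_n$ be elliptical vectors of the form \eqref{model} with $d=n$ that satisfy \eqref{C}. There are constants $a_n$ with $a_nM_1\todis\Gamma_1$ if and only if
\[
\Delta_n:=\frac1{n^2}\sum_{i,l}r_{il}^2\to0\qquad\text{and}\qquad R/c_n\topr1\ \text{ for some constants } c_n>0.
\]
In that case $(a_nM_j)_{j\ge1}\todis(\Gamma_j)_{j\ge1}$ with $a_n=n\sqrt{2k/\pi}/c_n$.
\end{sat}

Sufficiency is essentially the theorem of Benjamini et al.\ (2011); our addition is the necessity.

\medskip
\noindent{\bf Example 3.} Let $X_1,X_2,\ldots$ be a stationary standard Gaussian sequence whose correlation function satisfies $\sup_{i\ge1}|r(i)|<1$. By Wiener's lemma, $\Delta_n$ tends to the sum of the squared atoms of the spectral measure. Hence $\min_{i\le n}|X_i|$ has an exponential limit if and only if the spectral measure has no atoms. This may be compared with the condition $r(n)\log n\to0$ of Berman (1964) for maxima.

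\section{Further Results and Proofs}
We start with four lemmas. Let $\mathcal O_K=\{y\in\R^K:0<y_1<\cdots<y_K\}$. Derivatives of measures on $\mathcal O_K$ are taken in the sense of distributions.

\begin{lem}\label{order}
Let $y$ be a random vector in $\mathcal O_K$ whose law $\mu$ satisfies $\partial_j\mu=0$ for $j<K$.

a) The vector $(y_1,\ldots,y_{K-1})/y_K$ is independent of $y_K$ and distributed as $(V_{j:K-1})_{j<K}$.

b) If also $\partial_K\mu\le0$, then $y\eqd\Theta(V_{1:K},\ldots,V_{K:K})$ for some $\Theta$.

c) If a random sequence $0<y_1<y_2<\cdots$ has the property in a) for every $K$, then it is distributed as $(\Theta\Gamma_j)_{j\ge1}$ for some $\Theta$.
\end{lem}

\pf{Lemma}{order} On each open box in $\mathcal O_K$, the measure $\mu$ is the product of Lebesgue measure in the first $K-1$ variables and a measure in the last one. The sections $\{y_K=t\}$ of $\mathcal O_K$ are connected, so $\mu=dy_1\cdots dy_{K-1}\,\pi(dy_K)$ on $\mathcal O_K$ for a single measure $\pi$. This gives a).

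In case b), $\pi$ has a non-increasing density $h$, and $h(\infty)=0$ because $\mu$ is finite. With $H(dr)=-r^K\,dh(r)/K!$ we have $h(t)=\int_{(t,\infty)}K!\,r^{-K}H(dr)$ almost everywhere. So $\mu$ is the $H$-mixture of the laws of $r(V_{1:K},\ldots,V_{K:K})$, and $H$ has mass one.

For c), write $(y_1,\ldots,y_m)$ as the product of $y_K/K$ and an independent copy of $(KV_{j:K-1})_{j\le m}$. The latter converges to $(\Gamma_j)_{j\le m}$ as $K\to\infty$. Hence $y_K/K$ is log-tight, and any subsequential limit serves as $\Theta$. \QED

A \emph{slab} in $\R^\kappa\times\R$ is a closed set $\{(z,y):0\le y-f(z)\le w\}$ with $f$ affine and $w>0$. We call $w$ its width and $|\nabla f|$ its slope. The Lebesgue measure of a set $A$ is written $|A|$, and $T$ is the simplex in $\R^\kappa$ spanned by the origin and the coordinate vectors. It is essential in the next lemma that $c$ does not depend on $Z$.

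\begin{lem}\label{blind}
For every $\kappa\ge1$ and $\zeta>0$ there is $c>0$ with the following property. For every bounded Borel set $Z\subset\R^\kappa$ there are finitely many slabs of total width $c$ such that

a) their sections over any $z\in T$ are non-overlapping subintervals of $[0,1]$;

b) the part of their union that lies over $Z\setminus T$ has measure at most $\zeta c|T|$.
\end{lem}

\pf{Lemma}{blind} Let $\beta_0,\ldots,\beta_\kappa$ be the barycentric coordinates of $T$. Choose $\tau>0$ so small that the simplex $T'=\{\min_p\beta_p\ge-\tau\}$ satisfies $|T'\setminus T|\le\zeta|T|/2$. Each function $\beta_p+\tau$ is positive on $T$. We can therefore choose positive constants $c_0,\ldots,c_\kappa,c$ such that
\[
1\ \ge\ c_0(\beta_0+\tau)\ \ge\ \cdots\ \ge\ c_\kappa(\beta_\kappa+\tau)\ \ge\ c\qquad\text{on }T.
\]
Linear interpolation between consecutive terms gives a continuous path of affine functions from $1$ to $c$, which is non-increasing at each point of $T$. At a point outside $T'$ the path takes a negative value, and so it also takes the value zero.

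Let $Z$ and $\ve>0$ be given. A fine discretisation of the path yields affine functions $\ell_0,\ldots,\ell_L$ with $\ell_0\equiv1$, $\ell_L\equiv c$ and
\[
\ell_0\ge\ell_1\ge\cdots\ge\ell_L\ \text{ on }T,\qquad \min_l|\ell_l(z)|\le\ve\ \text{ for }z\in Z\setminus T'.
\]
Put $B=\max_l\sup_Z|\ell_l|$. For an integer $N\ge2$ take the $N^L$ slabs given by
\[
f=\sum_{l=0}^{L-1}e_lN^{-l-1}\ell_l,\quad e_l\in\{0,\ldots,N-1\},\qquad w=cN^{-L}.
\]

For $z\in T$, call the interval with left endpoint $\sum_{p<l}e_pN^{-p-1}\ell_p(z)$ and length $N^{-l}\ell_l(z)$ an interval of generation $l$. Generation $0$ is $[0,1]$. The $N$ children of an interval of generation $l$ start at steps of $N^{-l-1}\ell_l(z)$, and their length $N^{-l-1}\ell_{l+1}(z)$ does not exceed this step. So they do not overlap and are contained in their parent. Generation $L$ consists of the sections of the slabs, which proves a).

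The section of the union over any point has length at most $c$. Thus $T'\setminus T$ contributes at most $\zeta c|T|/2$ to the measure in b). For $z\in Z\setminus T'$ choose $l$ with $|\ell_l(z)|\le\ve$. Every point of the section then lies within
\[
N^{-l}(\ve+B/N+B/N^2+\cdots)\le N^{-l}(\ve+2B/N)
\]
of one of the $N^l$ numbers $\sum_{p<l}e_pN^{-p-1}\ell_p(z)$. So the section has length at most $2\ve+4B/N$. Taking first $\ve$ small and then $N$ large proves b). \QED

\begin{lem}\label{cover}
Let $\mu$ be an absolutely continuous probability measure on $\R^\kappa\times\R$, let $s$ be a positive measurable function on this space, and let $\eta\in(0,1)$. There are finitely many slabs $A_p$ of slope at most $\eta$, and numbers $s_p>0$, such that the following holds outside a set of $\mu$-measure at most $\eta$. The point $(z,y)$ belongs to exactly one slab $A_p$, it is an interior point of that slab, and $|s_p/s(z,y)-1|\le\eta$.
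\end{lem}

\pf{Lemma}{cover} By Lusin's theorem applied to $\log s$, we may take $s$ continuous at the cost of a set of measure $\eta/3$. Choose a closed cube $D$ with $\mu(D)\ge1-\eta/3$. Choose $\zeta>0$ such that every set of Lebesgue measure at most $2\zeta|D|$ has $\mu$-measure at most $\eta/3$, and let $c$ be given by Lemma \ref{blind}.

A \emph{prism} is a subset of $D$ of the form
\[
P=(z_0+\alpha T)\times[y_0,\,y_0+\alpha\eta/\sqrt\kappa\,]
\]
on which $s$ varies by a factor of at most $1+\eta$. We transport the slabs of Lemma \ref{blind} from $T\times[0,1]$ to $P$, taking for $Z$ the preimage of the base of $D$. An affine function with values in $[0,1]$ on $T$ has gradient of length at most $\sqrt\kappa$, so the transported slabs have slope at most $\eta$. To each of them we assign, as $s_p$, the value of $s$ at some point of $P$. Call the part of such a slab inside $P$ its \emph{core}, and its part in $D\setminus P$ its \emph{waste}. The cores belonging to $P$ do not overlap and have total measure $c|P|$. The union of the corresponding wastes has measure at most $\zeta c|P|$.

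Every open set $O\subset D$ contains finitely many non-overlapping prisms of total measure at least $|O|/(2\,\kappa!)$, as one sees from a fine grid of boxes. Let $O_1$ be the interior of $D$. In round $t$, choose such prisms in $O_t$, construct their slabs, and remove these slabs from $O_t$ to obtain the open set $O_{t+1}$. Then
\[
|O_{t+1}|\le\Bigl(1-\frac{c}{2\,\kappa!}\Bigr)|O_t|,
\]
so after finitely many rounds the remaining set has measure at most $\zeta|D|$.

No two cores overlap, because the prisms of each round avoid all earlier slabs. The cores therefore have total measure at most $|D|$, and the union of all wastes has measure at most $\zeta|D|$. Consider an interior point of $D$ that lies neither in the remaining set nor in any waste. It belongs to some slab, and it belongs to the core of every slab that contains it. Apart from a null set, it therefore has the required properties. \QED

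\begin{lem}\label{pair}
Let $X_i=m_i+\ip{g}{v_i}$, $1\le i\le n$, where $|m_i|\le L$ for a fixed $L$, and suppose that \eqref{C} holds. Then every subsequence has a further subsequence along which $(nM_j)_{j\ge1}\todis(\Theta\Gamma_j)_{j\ge1}$ for some $\Theta$.
\end{lem}

\pf{Lemma}{pair} The density of $X_i$ is at most $\varphi(0)$, and the density $p_{il}$ of $(X_i,X_l)$ is at most $(2\pi)^{-1}(1-r_{il}^2)^{-1/2}$. By \eqref{C}, the latter bounds sum to $O(n^2)$ over all pairs $i\ne l$, and to $o(n^2)$ over any set of $o(n^2)$ such pairs.

\emph{Step 1: removing the principal components.} Let $Q$ be the orthogonal projection onto the complement of the $D$ leading eigenvectors of $n^{-1}\sum_iv_iv_i^\top$, with $Q=0$ if $D\ge k$. Put $w_i=Qv_i$. The matrix has trace one, and $n^{-2}\sum_{i,l}\ip{w_i}{w_l}^2$ is the sum of the squares of its remaining eigenvalues. This sum is therefore at most $1/D$.

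Put $s=\sqrt{2(1-\rho)}/3$, and call $i$ \emph{bad} if $|w_i|<s$ and \emph{good} otherwise. Split the unit ball of the kernel of $Q$ into at most $J(D)$ cells of diameter at most $s$. If $i,l$ are bad and $v_i-w_i$, $v_l-w_l$ lie in the same cell, then $|v_i-v_l|<3s$, so $r_{il}>\rho$. By the Cauchy--Schwarz inequality and \eqref{C}, the squared number of bad indices is at most $J(D)\,o(n^2)$. Letting $D=D_n\to\infty$ slowly, we obtain
\begin{equation}\label{res}
n^{-2}\sum_{i,l}\ip{w_i}{w_l}^2\to0,\qquad \#\{i:|w_i|<s\}=o(n).
\end{equation}

\emph{Step 2: $nM_K$ is tight for every $K$.} Let $\lambda(\eta)=(2\eta n)^{-1}\#\{i:|X_i|\le\eta\}$. The densities $p_{il}$ with $|r_{il}|\le\rho$ are uniformly Lipschitz. Expanding the square, and using \eqref{C} for the other pairs, we get
\begin{equation}\label{L2}
\E{(\lambda(\eta)-\lambda(\eta'))^2}\le C\Bigl(\eta+\eta'+\frac1{n\eta}+\frac1{n\eta'}\Bigr)+o(1),
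\end{equation}
uniformly in $\eta,\eta'\in(0,1]$, with $C$ depending only on $\rho$.

Let $\lambda^*$ be the contribution of the good indices to $\lambda(\eta')$, and condition on $g-Qg$. We use the inequality of Gebelein (1941): the correlation between functions of two jointly normal variables is at most their own correlation in modulus. It bounds the conditional variance of $\lambda^*$ by $(2\eta'sn)^{-2}\sum_{i,l}|\ip{w_i}{w_l}|$. By \eqref{res} this tends to zero if $\eta'\to0$ slowly enough, and we may also assume $n\eta'\to\infty$.

Fix $A>0$. By Markov's inequality, with probability at least $1-2(L+1)/A$, at least half of the conditional means $m_i+\ip{g}{v_i-w_i}$ lie in $[-A,A]$. On this event the conditional mean of $\lambda^*$ is at least $c_A:=\varphi((A+1)/s)/3$ for large $n$. Now \eqref{L2} with $\eta=B/n$ gives
\[
\limsup_{n\to\infty}\pk{\#\{i:n|X_i|\le B\}\le Bc_A}\le\frac{2(L+1)}{A}+\frac{16C}{Bc_A^2}.
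\]
Taking first $A$ and then $B$ large proves tightness.

\emph{Step 3: the limit.} Pass to a subsequence along which $(nM_j)_j\todis(y_j)_j$. We have $\pk{nM_1\le\ve}\le\ve$. The expected number of pairs of values $n|X_i|$ in $[0,B]$ at distance at most $\ve$ is $O(B\ve)$. Hence $0<y_1<y_2<\cdots$ almost surely. The density bounds, \eqref{res} and Step 2 also give
\begin{equation}\label{res2}
\pk{i_j\text{ is good}}\to1,\qquad \ip{w_{i_j}}{w_{i_l}}\topr0\quad(j\ne l).
\end{equation}

Put $h_i=w_i/|w_i|^2$ for good $i$, and $h_i=0$ otherwise. Let $F\in C_c^\infty(\mathcal O_K)$, $j<K$, $M=(M_1,\ldots,M_K)$ and $\hat h=\operatorname{sign}(X_{i_j})h_{i_j}$. The vector field $F(nM)\hat h$ is Lipschitz, since $F(nM)$ vanishes wherever $\hat h$ jumps. Gaussian integration by parts gives
\[
\sum_{l=1}^K\E{\partial_lF(nM)\ip{u_l}{\hat h}}=n^{-1}\E{F(nM)\ip{g}{\hat h}}=O\bigl(n^{-1}\sqrt{\log n}\bigr),
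\]
where we used $|\ip{g}{\hat h}|\le\max_i|\ip{g}{h_i}|$ and $|h_i|\le1/s$. By \eqref{res2}, the bounded variables $\ip{u_l}{\hat h}$ tend in probability to $1$ for $l=j$, and to $0$ otherwise. Hence $\E{\partial_jF(y_1,\ldots,y_K)}=0$, and Lemma \ref{order} a), c) completes the proof. \QED

\pf{Proposition}{key} Fix an index $i$, a sign $e$, and the component of $g$ orthogonal to $v_i$. Then $t=eX_i$ has density $\varphi(t-em_i)$, and increasing $t$ moves $g$ at unit speed in the direction $ev_i$. Consider $t>0$. For $l\ne i$ the function $|X_l|-t$ is non-increasing, because $|r_{il}|\le1$. Hence the rank of $i$ is non-decreasing in $t$, and the values of $t$ for which $i_j=i$ form an interval. Suppose that its endpoints are $\alpha<\beta\le\infty$. On this interval $M_j=t$, $u_j=ev_i$ and $\ip{g}{u_j}=t-em_i$.

At $t=\alpha$ we have $M_j=M_{j-1}$. This is clear if $\alpha=0$. If $\alpha>0$, then just below $\alpha$ the rank of $i$ is less than $j$, so $M_{j-1}\ge t$ there, and the claim follows by continuity. In the same way $M_j=M_{j+1}$ at $t=\beta$ if $\beta<\infty$. Writing $\Phi(t)$ for the value of $\Phi$ along the line, we get
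\[
\int_\alpha^\beta\bigl[\Phi'(t)-(t-em_i)\Phi(t)\bigr]\varphi(t-em_i)\,dt=\Phi(\beta)\varphi(\beta-em_i)\ge0,
\]
where the boundary term is zero if $\beta=\infty$. It is also zero if $\Phi$ vanishes on $\{M_j=M_{j+1}\}$. Integrating over the orthogonal component and summing over $i$ and $e$ gives both assertions. \QED

\pf{Corollary}{finite} The law of $M_1$ is absolutely continuous; write its density as $h\varphi$. For $0\le f\in C_c^1(0,\infty)$, inequality \eqref{ibp} with $j=1$ and $\Phi=f(M_1)$ reads $\int(f\varphi)'h\ge0$. So $h$ has a non-increasing version.

Next take $\Phi=\min(M_1,tM_2)-tM_1$. This function lies in $[0,M_2/4]$ and vanishes if $M_1=0$ or $M_1=M_2$. Since $\pk{M_1=tM_2}=0$, the equality in \eqref{ibp} becomes
\[
\pk{M_1\le tM_2}+t\,\E{\hat r_{12}\mathbf 1(M_1>tM_2)}-t=\E{M_1\Phi},
\]
and the bound follows. \QED

\pf{Theorem}{nec} Write $M_j=RS_j$, where the $S_j$ are the ordered values of $|\ip{g}{v_i}|/|g|$, and put $S=(S_1,\ldots,S_K)$. By \eqref{A} there are constants $b_n$ such that $b_nS_1$ and $a_nR/b_n$ are log-tight. The variables $\sqrt k\,|\ip{\U}{v_1}|$, $k\ge2$, are log-tight as well. So the second part of \eqref{A} gives
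\begin{equation}\label{bk}
\sqrt k/b_n\to0.
\end{equation}
Pass to a subsequence along which $a_nR/b_n$ converges in distribution and $b_nS\todis y$ in $[0,\infty]^K$. Then $y_0:=0<y_1<\infty$ almost surely.

Fix $j\le K$ and $0<\alpha<\beta<\infty$. Let $F(y)=f(y_j)G(y)$, where $0\le f\in C_c^1(\alpha,\beta)$ and $G(y)=\prod_{l\ne j}G_l(y_l)$, with smooth factors $G_l\ge0$ that are constant near infinity. If $j>1$, assume that $G_{j-1}$ vanishes on $[\alpha,\infty]$. Then $\Phi(g)=|g|F(b_nS)$ is Lipschitz and vanishes on $\{S_j=S_{j-1}\}$.

The derivatives of $|g|$ and $S_l$ in the direction $u_j$ are $S_j$ and $(\hat r_{jl}-S_jS_l)/|g|$. Moreover $\ip{g}{u_j}=|g|S_j$, and $|g|^2$ is independent of $S$ with mean $k$. Proposition \ref{key}, applied to the Gaussian vector $(\ip{g}{v_i})_i$, thus gives
\begin{equation}\label{sphere}
\sum_{l=1}^K\E{\partial_lF(b_nS)(\hat r_{jl}-S_jS_l)}\ \ge\ \frac{k-1}{b_n}\E{S_jF(b_nS)}.
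\end{equation}
On the support of $F$ we have $S_j\le\beta/b_n$. By \eqref{bk}, the right-hand side and the terms containing $S_jS_l$ tend to zero. By $D_K$, so do the terms with $l\ne j$. Therefore
\begin{equation}\label{limineq}
\E{f'(y_j)G(y)}\ge0 .
\end{equation}
Equality holds if $j<K$ and $G_{j+1}$ vanishes on $[0,\beta]$.

Let $\alpha,\beta$ range over the rationals, let $f$ range over a countable dense family, and vary $G$. We conclude that, almost surely, the conditional law of $y_j$ given the other coordinates has a non-increasing density on $(y_{j-1},\infty)$. If $j<K$, this density is constant on $(y_{j-1},y_{j+1})$.

Suppose that $j<K$ and $y_{j-1}<y_j<\infty$ almost surely, as is the case for $j=1$. The conditional law of $y_j$ then has no atoms, so it is uniform on $(y_{j-1},y_{j+1})$. This forces $y_j<y_{j+1}<\infty$ almost surely. By induction, $y\in\mathcal O_K$ almost surely. Its law $\mu$ satisfies $\partial_j\mu=0$ for $j<K$ and $\partial_K\mu\le0$. By Lemma \ref{order} b), $y$ is distributed as an independent random multiple of $(V_{j:K})_{j\le K}$. Multiplying by the independent limit of $a_nR/b_n$ gives \eqref{limK} along the subsequence. Since $\Theta B_{1,K}\eqd W$ determines the law of $\Theta$, the whole sequence converges.

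For the Gaussian vectors with means in Remark \ref{rem}, take $\Phi=F(a_nM_1,\ldots,a_nM_K)/a_n$ instead. As $|\ip{g}{u_j}|\le M_j+\max_i|m_i|$, the right-hand side of \eqref{ibp} tends to zero. This gives \eqref{limineq} again, and the rest of the proof is unchanged. \QED

\pf{Theorem}{suf} We construct $K$ almost orthogonal groups of unit vectors. The small values of each group will form an arithmetic progression, with the same step in all groups.

Fix $k>2K$ and $0<\eta<1/(2K)$, and let $e_1,\ldots,e_k$ be the coordinate vectors. Choose a positive measurable function $\theta$ with $\theta(g_1/g_2)\eqd\Theta$, and put
\[
\Theta_k(g)=k^{-1/2}|g|\,\theta(g_1/g_2).
\]
Then $\Theta_k(g)\todis\Theta$ as $k\to\infty$.

\emph{The groups.} For $q\in\{1,\ldots,K\}$ use the coordinates
\[
y=g_{2q}/g_{2q-1},\qquad z=(g_l/g_{2q-1})_{l\ne2q-1,2q}\in\R^{k-2},
\]
whose joint law is absolutely continuous. The function
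\[
s=2\Theta_k(g)\sqrt{1+y^2}\big/|g_{2q-1}|
\]
is unchanged when $g$ is multiplied by a non-zero number, so it is a function of $(z,y)$. Lemma \ref{cover} provides slabs $A_p=\{0\le y-f_p(z)\le w_p\}$ and numbers $s_p$. For $t\in\R$ put
\[
v_{p,t}=e_{2q}-(f_p(0)+t)e_{2q-1}-\nabla f_p,
\]
where $\nabla f_p$ occupies the other $k-2$ coordinates. With $x_p=y-f_p(z)$ we have
\begin{equation}\label{form}
\ip{g}{v_{p,t}}=g_{2q-1}(x_p-t).
\end{equation}
Given $a>0$, let the $q$th group consist of the unit vectors
\begin{equation}\label{group}
v_{p,t}/|v_{p,t}|,\qquad t\in(s_p/a)\mathbb Z\cap[0,w_p],
\end{equation}
for all $p$. Let $\X$ be the Gaussian vector formed by all $K$ groups. For every real $t$ we have $|v_{p,t}|\ge1$, so $v_{p,t}/|v_{p,t}|$ lies within $\eta$ of the plane spanned by $e_{2q-1}$ and $e_{2q}$. Two such vectors belonging to different $q$ have inner product at most $2\eta$ in modulus.

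\emph{The limit $a\to\infty$.} With probability at least $1-K\eta$, the conclusion of Lemma \ref{cover} holds for all $q$. Fix $g$ in this event. For a given $q$, let $A_p$ be the unique slab containing $(z,y)$, and write $x_p$ for the corresponding value. The other slabs are closed and finite in number. By \eqref{form}, the absolute values of their components, multiplied by $a$, tend to infinity uniformly. For the slab $A_p$, bounded values arise only from $t=x_p+O(1/a)$, and $0<x_p<w_p$. Hence the two smallest values of $a|X_i|$ in the $q$th group are
\begin{equation}\label{two}
\Theta^{(q)}V^{(q)}_a+o(1)\qquad\text{and}\qquad\Theta^{(q)}(2-V^{(q)}_a)+o(1),
\end{equation}
where
\[
\Theta^{(q)}=\frac{|g_{2q-1}|\,s_p}{2|v_{p,x_p}|},\qquad V_a^{(q)}=2\operatorname{dist}(ax_p/s_p,\mathbb Z).
\]

The gradient of $x_p$ with respect to $g$ is $v_{p,x_p}/g_{2q-1}$. For any choice of one slab for each $q$, these $K$ gradients are linearly independent, because $2\eta K<1$. The map from $g$ to the $K$ values $x_p$ is therefore a submersion off a null set, and it sends absolutely continuous measures to absolutely continuous measures. By the Riemann--Lebesgue lemma, the $K$ phases $ax_p/s_p$ modulo $1$ converge, jointly with $g$ on our event, to independent uniform variables that are independent of $g$. The same holds for $V_a^{(1)},\ldots,V_a^{(K)}$.

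\emph{The limits $\eta\to0$ and $k\to\infty$.} We have
\[
|v_{p,x_p}|^2=1+|\nabla f_p|^2+(y-\ip{\nabla f_p}{z})^2,\qquad|\nabla f_p|\le\eta,\qquad|s_p/s-1|\le\eta .
\]
So $\Theta^{(q)}\topr\Theta_k(g)$ as $\eta\to0$ with $k$ fixed. Now choose $k_n\to\infty$, then $\eta_n\to0$ fast enough, and then $a_n\to\infty$ fast enough. The $2K$ values in \eqref{two} converge jointly in distribution to
\[
\Theta V^{(q)},\qquad\Theta(2-V^{(q)}),\qquad 1\le q\le K,
\]
with independent uniform $V^{(q)}$ that are independent of $\Theta$. Almost surely $\max_qV^{(q)}<1<\min_q(2-V^{(q)})$. With probability tending to one, the $K$ smallest components of $\X_n$ therefore come from $K$ different groups. This proves $D_K$ and \eqref{limK}. \QED

\pf{Proposition}{stat} In the preceding proof take $K=1$ and $\Theta=1/2$, and replace $\mathbb Z$ in \eqref{group} by a non-empty, locally finite, periodic set $\mathcal P$, with multiplicities allowed. The phase becomes uniform modulo the period. The same argument then proves the assertion for the process obtained by shifting $\mathcal P$ uniformly over one period.

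Such processes approximate $\xi$ in distribution. Indeed, place windows of length $t$ from $J$ independent copies of $\xi$ side by side, and repeat the resulting pattern periodically. By the law of large numbers, the law of its uniform shift converges almost surely to that of $\xi$ as $J\to\infty$ and then $t\to\infty$ through the integers. Since $\xi$ has infinitely many points, the ordered distances from the origin converge as well. A diagonal argument completes the proof. \QED

\pf{Theorem}{cox} a) By \eqref{sep}, for every $K$ and all large $n$ the space $\R^k$ contains $K$ unit vectors with inner products at most $\rho$ in modulus. We call such a family \emph{separated}. It follows that $k\to\infty$ and $|g|/\sqrt k\topr1$. Factoring out $R$ as in the proof of Theorem \ref{nec}, and using \eqref{bk}, we may assume that $X_i=\ip{g}{v_i}$ and that $b_nM_1$ is log-tight for some $b_n\to\infty$.

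Let $\mathcal C_K$ be the set of laws of $(\log\Theta+\log\Gamma_j)_{j\le K}$, with $\Theta$ arbitrary. It is invariant under mixing and under adding a common constant to all coordinates. It suffices to show that, for each $K$, the bounded Lipschitz distance from the law of $(\log M_j)_{j\le K}$ to $\mathcal C_K$ tends to zero. Indeed, tightness then gives subsequential limits of the required form, and $W$ determines the law of $\Theta$.

We record a consequence of Lemma \ref{pair}, obtained by arguing along subsequences. Fix $K$ and $L$. Uniformly over separated families of $\nu$ vectors, and over means bounded by $L$, we have
\begin{equation}\label{unif}
\pk{M_K>\nu^{-1/2}}\to0,\qquad\operatorname{dist}\bigl(\text{law of }(\log M_j)_{j\le K},\,\mathcal C_K\bigr)\to0,\qquad\nu\to\infty.
\end{equation}
We apply this to a small independent perturbation of $g$. The use of such perturbations to identify a limiting point process is familiar from Liggett (1978) and Biskup and Louidor (2016). For fixed $t\ge1$ and large $n$ put $\delta=t/b_n$, and write $g=\sqrt{1-\delta^2}\,g'+\delta g''$ with independent standard Gaussian vectors $g',g''$. Then
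\[
X_i/\delta=m_i+\ip{g''}{v_i},\qquad m_i=\sqrt{1-\delta^2}\,\ip{g'}{v_i}/\delta .
\]

First take $t=1$. Consider the event that the $\nu$ smallest values of $b_n|\ip{g'}{v_i}|$ are at most $B$ and belong to a separated family. On this event \eqref{unif} gives $\pk{b_nM_1\le\nu^{-1/2}\mid g'}\ge1/2$, provided $\nu\ge\nu_0(B)$. By \eqref{sep} and log-tightness,
\begin{equation}\label{locfin}
\limsup_{n\to\infty}\pk{b_nM_\nu\le B}\le2\limsup_{n\to\infty}\pk{b_nM_1\le\nu^{-1/2}}\to0,\qquad\nu\to\infty.
\end{equation}

Now fix $L>1$ and $t\ge1$, and let $I=\{i:|m_i|\le L\}$, which depends only on $g'$. By \eqref{locfin} and \eqref{sep}, the family $(v_i)_{i\in I}$ is separated with probability tending to one. Given $g$, the variable $m_i$ is normal with mean $(1-\delta^2)X_i/\delta$ and variance $1-\delta^2$. Hence, for every $j$,
\begin{equation}\label{inI}
\pk{M_j\le\delta,\ i_j\notin I}\le p_L:=\pk{|g_1|>L-1}.
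\end{equation}
Given $g'$, the probability that $b_n|X_i|\le t^{1/4}$ for some $i\in I$ is at most $t^{-3/4}\#I$. Together with \eqref{inI} for $j=1$, this gives
\[
\pk{\#I\le\sqrt t}\le\pk{b_nM_1>t^{1/4}}+p_L+t^{-1/4}.
\]

Let $M_j^I$ be the ordered values of $|X_i|$, $i\in I$. Suppose that the family is separated and $\#I>\sqrt t$. By \eqref{unif}, conditionally on $g'$, the law of $(\log M^I_j)_{j\le K}$ is within $\ve_L(t)$ of $\mathcal C_K$, and $M^I_K\le\delta$ with probability at least $1-\ve_L(t)$. Here $\ve_L(t)\to0$ as $t\to\infty$. If $M_K^I\le\delta$, then $M_K\le\delta$. By \eqref{inI}, the probability that this happens while $M_j\ne M^I_j$ for some $j\le K$ is at most $Kp_L$. Averaging over $g'$ and letting $n\to\infty$, then $t\to\infty$, and then $L\to\infty$ proves the claim.

b) Apply Theorem \ref{suf} with $K\Theta$ in place of $\Theta$. Since $(KV_{j:K})_{j\le m}\todis(\Gamma_j)_{j\le m}$ for each $m$ as $K\to\infty$, a diagonal sequence has the required properties. \QED

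\pf{Proposition}{expo} Condition \eqref{C} forces $k\to\infty$, because in bounded dimension a positive proportion of the pairs would have $r_{il}>\rho$. Let $M_j^G$ be the ordered absolute values of $G_i=\ip{g}{v_i}$. Then $M_j=(R/|g|)M_j^G$, where $|g|/\sqrt k\topr1$ and $R$ is independent of $g$.

By Lemma \ref{pair}, $(nM_j^G)_j\todis(\Theta\Gamma_j)_j$ along subsequences. Along such a subsequence, $N_n=\#\{i:n|G_i|\le x\}$ converges to a mixed Poisson variable with conditional mean $x/\Theta$. Put $\gamma=\sqrt{2/\pi}$. We have $\E{N_n}\to\gamma x$, and $\E{N_n^2}$ is bounded by \eqref{C}. Hence $\E{1/\Theta}=\gamma$.

If $\Delta_n\to0$, then \eqref{C} and the bound on $p_{il}$ give $\limsup\E{N_n(N_n-1)}\le\gamma^2x^2$. By Fatou's lemma $\E{\Theta^{-2}}\le\gamma^2$, so $\Theta=1/\gamma$. This proves sufficiency and the last assertion.

Conversely, suppose that $a_nM_1\todis\Gamma_1$. Then $a_nR/(n\sqrt k)$ is log-tight. Along a further subsequence it has a limit $R^*$, independent of $\Theta$ and $\Gamma_1$, with $R^*\Theta\Gamma_1\eqd\Gamma_1$. Hence $R^*\Theta=1$ almost surely, so both factors are constant. It follows that $a_nR/(n\sqrt k)\topr\gamma$, and that $N_n$ converges to a Poisson variable with mean $\gamma x$, along the whole sequence.

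Let $Y_n=n^{-1}\sum_lG_l^2$, so that $\E{Y_n}=1$ and $\E{Y_n^2}\le3$. From $\E{G_l^2\mid G_i}=1-r_{il}^2+r_{il}^2G_i^2$ we get
\[
\E{N_nY_n}=\gamma x(1-\Delta_n)+o(1).
\]
On the other hand, for $\ve\in(0,1)$ the Cauchy--Schwarz inequality gives
\[
\E{N_nY_n}\ge(1-\ve)\gamma x\Bigl(1-\sqrt{3\,\pk{N_n<(1-\ve)\gamma x}}\Bigr).
\]
Letting $n\to\infty$, then $x\to\infty$, and then $\ve\to0$ shows that $\Delta_n\to0$. \QED

\end{document}
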